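# A Short Proof of the Iterated-Logarithm Rate for Quantile Confidence Sequences under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) constructed a locally private confidence sequence for a quantile. They proved that it is valid at all times, and that its width is almost surely $\mathcal O(\sqrt{\log\log t/t})$ when the true quantile is never eliminated. Validity follows quickly from Ville's inequality, but their proof of the rate is a long analysis of random phases. We give a short, self-contained proof for the same algorithm. To its left and right bets we add a third, fair bet, chosen so that a weighted product of the three payoffs is known in advance and eventually exceeds one. The wealth from the fair bet stays bounded, so one of the other two must reach the rejection threshold. The proof also removes the restriction $\lambda>1/2$ on the query fraction and gives an explicit constant.

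## 1 Introduction

A confidence sequence (CS) lets an analyst watch a data stream and stop at any moment without losing coverage. Under local differential privacy (LDP), the analyst sees only randomized answers to queries. When the target is a quantile, the queries must move toward it, so the current interval determines what is learned next. How can one prove a rate of contraction in the presence of this feedback?

Without privacy, Howard & Ramdas (2022) obtain the iterated-logarithm rate from order statistics. Under LDP, Waudby-Smith et al. (2023) treat bounded means, and Cai et al. (2025; 2026) give quantile CSs with asymptotic coverage. Anonymous (2026), hereafter *the source paper*, achieves finite-sample coverage by betting against candidate quantiles on both sides of a query interval. Its two main results are validity (Theorem 1) and the contraction rate (Theorem 2). Nearly all of the difficulty lies in the second, and its Appendices E.2–E.3 contain the only earlier proof that we know of. Table 1 compares that proof with ours.

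Table 1: Ingredients of the two proofs. Here $W_t$ is the width of the CS and $\eta<1$ is a constant.

| Task | Source paper | This note |
|---|---|---|
| Show $W_t\to0$ | Frozen-query process, its strong law, and a count of lattice moves | The inequality $W_\infty\le\eta W_\infty$ |
| Divide time | Phases defined by stopping times | Deterministic windows $(\lceil\eta t\rceil,t]$ |
| Obtain drift | A side chosen in each phase from the position of the quantile | A weighted product of both sides |
| Control noise | Stopped martingales, a maximal Hoeffding bound, and a double union bound | Boundedness of one martingale |
| Deduce the rate | Implicit bounds on phase lengths, summed over scales | A one-line recursion |

The simplification has three parts. *(i) The position of the quantile cancels.* With the right weights, the two log payoffs add up, to first order, to a multiple of the statistic from which the algorithm estimates its slope. We never need to know which side is informative. *(ii) A third account controls the noise.* It is funded on the algorithm's own schedule, so one application of Ville's inequality covers all time windows. *(iii) Each window gives a dichotomy.* Either the width shrinks by the factor $\eta$, or it already has the claimed order.

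We assume no lemma of the source paper. Appendix A credits the ideas taken from it and from elsewhere, and Appendix B contains the complete proofs.

## 2 Preliminaries

**Definition 1** (Sequential LDP; Duchi et al., 2018). A protocol in which user $t$ releases one report $Z_t$ is $\varepsilon$-LDP if, for any fixed earlier reports, changing that user's observation changes the probability of each value of $Z_t$ by a factor of at most $e^\varepsilon$.

**Definition 2** (CS; Howard et al., 2021). Random intervals $(C_t)_{t\ge1}$ form a $(1-\alpha)$-CS for $q$ if, with probability at least $1-\alpha$, all of them contain $q$.

We use two textbook results.

**Fact 1** (Ville, 1939). *If $(Q_t)$ is a nonnegative supermartingale with $Q_0=1$, then $\Pr(\sup_tQ_t\ge y)\le1/y$ for all $y>0$. In particular, $\sup_tQ_t<\infty$ almost surely.*

**Fact 2** (Williams, 1991, §§12.13–12.14). *Let $(M_t)$ be a square-integrable martingale with $M_0=0$, and let $\langle M\rangle_t=\sum_{u\le t}\mathbb E\{(M_u-M_{u-1})^2\mid\mathcal F_{u-1}\}$. Almost surely, $M_t$ has a finite limit if $\langle M\rangle_\infty<\infty$, and $M_t/\langle M\rangle_t\to0$ otherwise.*

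## 3 Methodology

This section restates the source paper's algorithm in notation suited to the proof. The observations $X_1,X_2,\dots$ are i.i.d. with distribution function $F$, and the target is $q_\tau=\inf\{x:F(x)\ge\tau\}$. The fixed parameters are $\varepsilon>0$, $\alpha,\tau,\kappa,\lambda\in(0,1)$, $\theta_1\in\mathbb R$, $h_1>0$, $b_0\ge b_{\min}>0$, and an integer $t_0\ge0$.

Let $\mathcal F_t$ be generated by the first $t$ reports, and write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. Each $\mathcal F_t$ is finite, so integrability is automatic.

### 3.1 Privatization and e-processes

Round $t$ uses an $\mathcal F_{t-1}$-measurable query $(L_t,U_t]$ of radius $r_t=(U_t-L_t)/2$. The user computes $Y_t=I(X_t>L_t)+I(X_t>U_t)$ and reports $Z_t=z\in\{0,1,2\}$ with probability $a+\rho I(z=Y_t)$, where $a=1/(e^\varepsilon+2)$ and $\rho=1-3a$.

Put $c_L=a+\rho\tau$, $c_U=2a+\rho\tau$, and $w_j=c_j(1-c_j)\le1/4$ for $j\in\{L,U\}$. Define the scores
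$$
\xi_{t,L}=c_L-I(Z_t=0),\qquad \xi_{t,U}=I(Z_t\ne2)-c_U,\qquad J_t=\xi_{t,L}+\xi_{t,U}=I(Z_t=1)-a .
$$
Their conditional means are determined by
$$
\mathbb E_{t-1}\xi_{t,L}=\rho\{\tau-F(L_t)\},\qquad \mathbb E_{t-1}\xi_{t,U}=\rho\{F(U_t)-\tau\}. \tag{1}
$$
The slope estimate is $\widehat b_1=b_0$ and, for $t\ge2$,
$$
\widehat b_t=\max\left\{b_{\min},\ \frac{\sum_{u<t}r_uJ_u}{2\sum_{u<t}r_u^2}\right\}. \tag{2}
$$
With $x_t=\kappa\widehat b_tr_t$, the betting factors equal one for $t\le t_0$. Afterwards they are
$$
e_{t,j}=1+\frac{y_{t,j}\,\xi_{t,j}}{w_j},\qquad y_{t,L}=c_L\big(1-e^{-x_t/c_L}\big),\qquad y_{t,U}=(1-c_U)\big(1-e^{-x_t/(1-c_U)}\big). \tag{3}
$$
These are the source paper's Bernoulli likelihood ratios, with forecasts $c_L-y_{t,L}$ and $c_U+y_{t,U}$, written in linear form. In particular, $0<e_{t,j}\le1/w_j$.

A candidate $q$ receives the factor $e_t(q)=e_{t,L}$ if $q\le L_t$, the factor $e_{t,U}$ if $q>U_t$, and the factor one otherwise. The reserve and its releases are
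$$
R_t=\frac1{1+\log(t+1)},\qquad \beta_t=R_{t-1}-R_t\sim\frac1{t(\log t)^2}.
$$
Starting from $E_0(q)=1$, the capital of $q$ is
$$
E_t(q)=R_t+\{E_{t-1}(q)-R_t\}e_t(q)=R_t+\sum_{i=1}^t\beta_i\prod_{u=i}^te_u(q). \tag{4}
$$
The survivors are $S_t=\{q:\max_{u\le t}E_u(q)<1/\alpha\}$. The algorithm outputs their closed convex hull $C_t=[C_{L,t},C_{U,t}]$, of width $W_t$. These intervals are nested. A nonempty $S_t$ is a union of intervals of positive length, so then $W_t>0$.

### 3.2 Online tracking and query updates

Let $\tilde\sigma$ be the first time at which $C_t$ is bounded and nonempty. Each query is built from a center $\mu_t$ and a proposed radius $h_t$.

**Stage 1** ($t\le\tilde\sigma$). Take $\mu_t=\theta_t$ and $h_t=h_1$, and update
$$
\theta_{t+1}=\theta_t-\gamma_t\zeta_t,\qquad \zeta_t=\frac{\xi_{t,U}-\xi_{t,L}}2\in[-1,1],\qquad \gamma_t=\frac1{(t+t_0)\widehat b_t}. \tag{5}
$$

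**Stage 2** ($t>\tilde\sigma$). Take $\mu_t$ to be the midpoint of $C_{t-1}$, and $h_t=\lambda W_{t-1}/2$.

The algorithm stops if $S_t$ becomes empty. In the analysis we let it repeat its last query instead, so that scores and factors are defined at all times. The output remains empty.

### 3.3 Nested-lattice rounding

Set $\Delta_0=\infty$ and $\Delta_t=\min\{\Delta_{t-1},2^{\lfloor\log_2(\alpha h_t)\rfloor}\}$. The endpoints $L_t$ and $U_t$ are obtained by rounding $\mu_t-h_t$ down and $\mu_t+h_t$ up to $\Delta_t\mathbb Z$. Since $\Delta_t\le\alpha h_t$,
$$
h_t\le\mu_t-L_t\le(1+\alpha)h_t,\qquad h_t\le U_t-\mu_t\le(1+\alpha)h_t. \tag{6}
$$
In Stage 2 we use nothing else about the lattice. In Stage 1 the spacing is constant, so $L_t=L(\theta_t)$ and $U_t=U(\theta_t)$ for fixed nondecreasing functions $L$ and $U$.

## 4 Theoretical Guarantees

Let $\mathcal G=\{q_\tau\in S_t\text{ for all }t\ge1\}$.

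**Theorem 1** (Privacy and coverage; Anonymous, 2026). *The reports and the released intervals are $\varepsilon$-LDP. For every $F$,*
$$
\Pr(q_\tau\in C_t\text{ for all }t\ge1)\ge\Pr(\mathcal G)\ge1-\alpha .
$$
*Hence $\Pr(q_\tau\in C_T)\ge1-\alpha$ at any almost surely finite stopping time $T\ge1$.*

The rate requires the source paper's Assumptions 1 and C1, which we now restate.

**Assumption 1** (Local regularity). *Near $q_\tau$, $F$ has a density $f$ that is continuous and positive. Moreover, $b_{\min}\le b_*:=\rho f(q_\tau)$.*

By (1), the Stage 1 signal has mean $\mathbb E_{t-1}\zeta_t=g(\theta_t)$, where
$$
g(\theta)=\rho\left\{\frac{F(L(\theta))+F(U(\theta))}2-\tau\right\}.
$$
The function $g$ is nondecreasing, negative far to the left, and positive far to the right. Thus $\mathcal Z=\{\theta:g(\theta-)\le0\le g(\theta+)\}$ is a nonempty compact interval, with $g<0$ to its left and $g>0$ to its right.

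**Assumption 2** (Acquisition). *For some $d>0$, both $\rho\{\tau-F(L(\theta))\}$ and $\rho\{F(U(\theta))-\tau\}$ are at least $d$ for all $\theta$ in a neighborhood of $\mathcal Z$.*

**Theorem 2** (Width contraction). *Let Assumptions 1 and 2 hold, and let $0<\lambda<1/(1+\alpha)$. Almost surely on $\mathcal G$, we have $\tilde\sigma<\infty$ and*
$$
\limsup_{t\to\infty}\frac{tW_t^2}{\log\log t}\le\frac{96}{\kappa\lambda^2\{1-(1+\alpha)\lambda\}}\cdot\frac1{\rho^2f(q_\tau)^2}.
$$

**Remark 1.** Theorem 2 of the source paper asserts $W_t=\mathcal O\big(\{\rho f(q_\tau)\}^{-1}\sqrt{\log\log t/t}\big)$ under the same assumptions and the further condition $\lambda>1/2$. The statement above therefore contains it. The further condition is used there to keep a selected query endpoint away from $q_\tau$. Our drift bound does not select an endpoint.

**Remark 2.** The proof shows where the iterated logarithm comes from. Over a window whose length is a fixed fraction of $t$, the reserve releases capital of order $(\log t)^{-2}$. One of the three accounts multiplies this capital by at least $\exp(c\,tW_t^2)$, for a constant $c>0$. All three can stay bounded only if $tW_t^2=\mathcal O(\log\log t)$.

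## 5 Conclusions and Discussions

Analyzing the two one-sided bets together with one fair bet reduces the contraction theorem to a Taylor expansion and a recursion. Like the original, the result is asymptotic and holds almost surely on $\mathcal G$. We have not optimized the constant. At the source paper's default parameters it bounds the limiting normalized width by about 31, whereas the simulations there give 2.6 to 2.9. That paper's separate memory bound is neither used nor reproved here.

## A Related work and origin of the ideas

**Ideas kept from the source paper.** The algorithm, the assumptions, and the proof of Theorem 1 belong to the source paper. So does the use of a one-sided account as a lower bound on the capital of many candidates. Lemma B.2 condenses its fractional-moment argument (Lemma E.2 there). Our slope calibration follows Step 2 of its proof of Theorem 2, and its Step 5 also counts the capital released in the first half of a time interval. The new elements are the weighted product, the third account, and the use of one deterministic lemma for acquisition, localization, and the rate.

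**Mixture martingales.** Mixing over starting times goes back to Shiryaev (1963); see Shin et al. (2024) for e-processes. Deducing an iterated-logarithm bound from the boundedness of a mixture martingale is also classical (Robbins, 1970; Shafer & Vovk, 2001, Chapter 5), and Agrawal & Ramdas (2026) give a recent pathwise version. Those iterated-logarithm arguments mix over bet sizes. We mix a standard exponential martingale (see Howard et al., 2020) over starting times. Forré (2026) studies the power of test supermartingales through lower-tail hypotheses.

**Root finding.** Removing a convergent noise series and then arguing along each path is a standard method in stochastic approximation (Kushner & Clark, 1978). Yu et al. (2026) obtain shrinking CSs for a root by a different algorithm, which bisects a known bracket using sequential tests.

## B Proofs of the theoretical results

### B.1 Proof of Theorem 1

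Every report probability equals $a$ or $a+\rho=e^\varepsilon a$. Given the data, the probability of a sequence of reports is a product in which each observation enters only one factor. This proves privacy for the reports, and hence for the intervals computed from them.

If $q_\tau\le L_t$ then $F(L_t)\ge\tau$, and if $q_\tau>U_t$ then $F(U_t)<\tau$. So (1) and (3) give $\mathbb E_{t-1}e_t(q_\tau)\le1$ in every case. By (4), $E_t(q_\tau)$ is a nonnegative supermartingale starting at one, and Fact 1 gives $\Pr(\mathcal G)\ge1-\alpha$. On $\mathcal G$, we have $q_\tau\in S_t\subseteq C_t$ for all $t$. □

### B.2 Acquisition and localization

Set $\eta=\{1+(1+\alpha)\lambda\}/2<1$. For $j\in\{L,U\}$ and $0\le s\le t$, define
$$
P^j_{i,t}=\prod_{u=i}^te_{u,j},\qquad A^j_{s,t}=\sum_{i=s+1}^t\beta_iP^j_{i,t}. \tag{B1}
$$
The account $A^j_{s,t}$ collects the releases after time $s$ and always bets on side $j$. It is nonincreasing in $s$.

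**Lemma B.1** (A crossing cuts the interval). *Let $s<t$ and $S_t\ne\varnothing$. If $A^L_{s,t}\ge1/\alpha$, then $C_{L,t}$ is finite. If $A^U_{s,t}\ge1/\alpha$, then $C_{U,t}$ is finite. When $s\ge\tilde\sigma$, either inequality implies $W_t\le\eta W_s$.*

*Proof.* Suppose $A^L_{s,t}\ge1/\alpha$, and let $u\in(s,t]$ minimize $L_u$. Every $q\le L_u$ receives the left factor throughout $(s,t]$, so $E_t(q)\ge A^L_{s,t}\ge1/\alpha$ by (4). Hence $C_{L,t}\ge L_u$. If $s\ge\tilde\sigma$, round $u$ belongs to Stage 2, and nesting and (6) give
$$
W_t\le C_{U,u-1}-L_u\le\tfrac12W_{u-1}+(1+\alpha)h_u=\eta W_{u-1}\le\eta W_s .
$$
The other side is symmetric. □

**Lemma B.2** (A persistent gap forces a crossing). *Almost surely, the following holds for each $j\in\{L,U\}$. If $\inf_tr_t>0$ and $\liminf_t\mathbb E_{t-1}\xi_{t,j}>0$, then for every $s$ there is a $t>s$ with $A^j_{s,t}\ge1/\alpha$.*

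*Proof.* Since $x_t\ge\kappa b_{\min}r_t$, the hypotheses and (3) give $\liminf_t\mathbb E_{t-1}e_{t,j}>1$. As $\nu\uparrow1$, $x^\nu\to x$ uniformly on $[0,1/w_j]$. So there are rationals $\nu\in(0,1)$ and $\delta>0$, and an integer $n\ge s$, with $\mathbb E_{t-1}e_{t,j}^\nu\ge1+\delta$ for all $t>n$.

There are countably many triples $(\nu,\delta,n)$. Fix one and write $A_t=A^j_{n,t}\le A^j_{s,t}$. It suffices to show that the stopping time
$$
T=\inf\{t\ge n:\ A_t\ge1/\alpha\ \text{ or }\ \mathbb E_te_{t+1,j}^\nu<1+\delta\}
$$
is almost surely finite. For $n<t\le T$, the recursion $A_t=(A_{t-1}+\beta_t)e_{t,j}$ gives
$$
\mathbb E_{t-1}A_t^\nu\ge(1+\delta)(A_{t-1}+\beta_t)^\nu\ge A_{t-1}^\nu+\delta\beta_t^\nu .
$$
Taking expectations and summing,
$$
\delta\Pr(T=\infty)\sum_{u=n+1}^t\beta_u^\nu\le\mathbb EA_{t\wedge T}^\nu\le\left(\frac{1/\alpha+1}{w_j}\right)^{\nu}.
$$
The sum diverges because $\nu<1$. Hence $\Pr(T=\infty)=0$. □

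**Lemma B.3** (Localization). *Under the hypotheses of Theorem 2, almost surely on $\mathcal G$, we have $\tilde\sigma<\infty$ and $W_t\to0$.*

*Proof.* *(i) Stage 1 ends.* Since $\gamma_t\le1/(b_{\min}t)$, the martingale $M_t=\sum_{u\le t}\gamma_u(\zeta_u-\mathbb E_{u-1}\zeta_u)$ converges almost surely by Fact 2. Thus $\omega_s:=\sup_{u\ge s}|M_u-M_{s-1}|\to0$.

Suppose $\tilde\sigma=\infty$ on a path in $\mathcal G$. Then $r_t\ge h_1$ for all $t$, so (2) gives $\widehat b_t\le\max\{b_0,1/(2h_1)\}$, and $\sum_t\gamma_t=\infty$. Fix $z>\max\mathcal Z$, so that $g(z)>0$. If $\theta_s,\dots,\theta_{t-1}$ all exceed $z$, then (5) and the monotonicity of $g$ give
$$
\theta_t\le\theta_s-g(z)\sum_{u=s}^{t-1}\gamma_u+\omega_s .
$$
Therefore every excursion above $z$ ends. An excursion that starts at time $s>1$ never exceeds $z+\gamma_{s-1}+\omega_s$, which tends to $z$. Since $z$ was arbitrary, $\limsup_t\theta_t\le\max\mathcal Z$. Symmetrically, $\liminf_t\theta_t\ge\min\mathcal Z$.

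By Assumption 2 and (1), eventually $\mathbb E_{t-1}\xi_{t,j}\ge d$ for both $j$. Lemmas B.2 and B.1 then make both endpoints of $C_t$ finite in finite time, a contradiction.

*(ii) The width vanishes.* Suppose $W_t\downarrow W_\infty>0$. Then $\inf_tr_t>0$, and nesting gives limits $\mu_t\to\mu$ and $h_t\to h>0$. By (6), eventually $L_t\le\mu-h/2$ and $U_t\ge\mu+h/2$. If $\mu\le q_\tau$, then $F(\mu-h/2)<\tau$. Otherwise $F(\mu+h/2)>\tau$ by Assumption 1. So, by (1), Lemma B.2 applies to at least one side, and Lemma B.1 yields $W_\infty\le\eta W_s$ for every $s\ge\tilde\sigma$. Letting $s\to\infty$ gives $W_\infty\le\eta W_\infty$, a contradiction. □

### B.3 Proof of Theorem 2

**Step 1: the third account.** Define
$$
\ell_t=w_L\log e_{t,L}+w_U\log e_{t,U},\qquad m_t=\mathbb E_{t-1}\exp(-\ell_t),\qquad e_{t,0}=\frac{\exp(-\ell_t)}{m_t}.
$$
Then $\mathbb E_{t-1}e_{t,0}=1$ and, whatever the value of $Z_t$,
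$$
e_{t,L}^{w_L}\;e_{t,U}^{w_U}\;e_{t,0}=1/m_t. \tag{B2}
$$
Extend (B1) to $j=0$. The process $R_t+A^0_{0,t}$ obeys the recursion (4) with factors $e_{t,0}$, so it is a nonnegative martingale starting at one. By Fact 1,
$$
N:=\sup_{0\le s\le t}A^0_{s,t}=\sup_tA^0_{0,t}<\infty\quad\text{almost surely}. \tag{B3}
$$
From now on, fix a path in $\mathcal G$ outside a null set. Constants and starting times may depend on this path.

**Step 2: slope calibration.** In Stage 2, (6) places $L_t$ and $U_t$ in $C_{t-1}$, which contains $q_\tau$. By Lemma B.3, both endpoints tend to $q_\tau$. Hence (1) and Assumption 1 give
$$
\mathbb E_{t-1}\xi_{t,j}\to0,\qquad \mathbb E_{t-1}\xi_{t,j}^2\to w_j,\qquad \mathbb E_{t-1}J_t=\rho\{F(U_t)-F(L_t)\}=\{2b_*+o(1)\}r_t. \tag{B4}
$$
The middle limit holds because the indicator in $\xi_{t,j}$ has conditional mean tending to $c_j$.

Let $D_t=\sum_{u\le t}r_u^2$. For $t>\tilde\sigma$ we have $r_t\ge\lambda W_t/2$, so $D_t\ge(t-\tilde\sigma)\lambda^2W_t^2/4$. If $D_t$ is bounded, then so is $tW_t^2$, and the theorem holds on this path.

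Assume therefore that $D_t\to\infty$. The martingale $\sum_{u\le t}r_u(J_u-\mathbb E_{u-1}J_u)$ has predictable variation at most $D_t$, so it is $o(D_t)$ by Fact 2. With (B4), this gives $\sum_{u\le t}r_uJ_u/(2D_t)\to b_*$. Since $b_{\min}\le b_*$, we conclude that $\widehat b_t\to b_*$, and hence $x_t\sim\kappa b_*r_t\to0$.

**Step 3: the product exceeds one.** We have $y_{t,j}=x_t+\mathcal O(x_t^2)$. Expanding the logarithm of (3), uniformly over the three values of $Z_t$, gives
$$
\ell_t=\sum_{j\in\{L,U\}}\left(y_{t,j}\xi_{t,j}-\frac{x_t^2\xi_{t,j}^2}{2w_j}\right)+\mathcal O(x_t^3)=x_tJ_t+\mathcal O(x_t^2).
$$
Because $\mathbb E_{t-1}\xi_{t,j}\to0$, replacing $y_{t,j}$ by $x_t$ in the sum changes its conditional mean by $o(x_t^2)$. So (B4) and $|J_t|\le1$ yield
$$
\mathbb E_{t-1}\ell_t=x_t\mathbb E_{t-1}J_t-x_t^2+o(x_t^2)=\left\{\frac2\kappa-1+o(1)\right\}x_t^2,\qquad \mathbb E_{t-1}\ell_t^2\le\{1+o(1)\}x_t^2 .
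$$
Consequently,
$$
m_t=1-\mathbb E_{t-1}\ell_t+\tfrac12\mathbb E_{t-1}\ell_t^2+\mathcal O(x_t^3)\le1-\left\{2\kappa-\tfrac32\kappa^2+o(1)\right\}b_*^2r_t^2 .
$$
Now $2\kappa-\frac32\kappa^2>\kappa/2$ because $\kappa<1$. Put $k=\kappa\lambda^2b_*^2/12$. For all large $t$,
$$
1/m_t\ge\exp\left(\tfrac12\kappa b_*^2r_t^2\right)\ge\exp\left(\tfrac32kW_t^2\right). \tag{B5}
$$

**Step 4: one window.** For large $t$, let $s=\lceil\eta t\rceil$ and $n=\lfloor(1+\eta)t/2\rfloor$, so that $\tilde\sigma\le s<n<t$. If $s<i\le n$, then $[i,t]$ contains at least $(1-\eta)t/2$ rounds $u$, each with $W_u\ge W_t$. Multiplying (B2) over these rounds and applying (B5),
$$
(P^L_{i,t})^{w_L}(P^U_{i,t})^{w_U}P^0_{i,t}\ge\exp\left\{\tfrac34k(1-\eta)tW_t^2\right\}\ge1 .
$$
The three exponents sum to at most $3/2$. So the largest of $P^L_{i,t}$, $P^U_{i,t}$, $P^0_{i,t}$, and hence their sum, is at least $\exp\{\frac12k(1-\eta)tW_t^2\}$. Multiply by $\beta_i$ and sum over $s<i\le n$ to obtain
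$$
A^L_{s,t}+A^U_{s,t}+A^0_{s,t}\ge(R_s-R_n)\exp\left\{\tfrac12k(1-\eta)tW_t^2\right\}, \tag{B6}
$$
where
$$
R_s-R_n=R_sR_n\log\frac{n+1}{s+1}\sim\frac{\log\{(1+\eta)/(2\eta)\}}{(\log t)^2}.
$$

Write $V_t=tW_t^2/\log\log t$ and $K=4/\{k(1-\eta)\}$. There are two cases.

- If $W_t\le\eta W_s$, then $V_t\le\eta V_s$, because $\eta t\le s\le t$.
- Otherwise, Lemma B.1 and (B3) bound the left side of (B6) by $2/\alpha+N$. Taking logarithms gives $\frac12k(1-\eta)tW_t^2\le2\log\log t+\mathcal O(1)$, that is, $V_t\le K+o(1)$.

Thus, for all large $t$,
$$
V_t\le\max\{\eta V_{\lceil\eta t\rceil},\ K+o(1)\}.
$$
By induction on $t$, the sequence $V_t$ is eventually bounded. Its upper limit $\overline V$ is therefore finite and satisfies $\overline V\le\max\{\eta\overline V,K\}$. Since $\eta<1$,
$$
\overline V\le K=\frac{96}{\kappa\lambda^2\{1-(1+\alpha)\lambda\}\,b_*^2}. \qquad\square
$$
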